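\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{Polynomial-Time Conditions with an Optimal Gap for the Joined Set of Solutions of an Overdetermined Interval System to Lie in One Orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conditions with an optimal gap for membership in one orthant}
\institute{}
\maketitle

\begin{abstract}
We ask whether the joined set of solutions of an overdetermined interval system of linear algebraic equations (ISLAE) lies strictly inside one orthant. Such a set is a convex polyhedron, and every coefficient of the corresponding linear model has a definite sign. A sufficient condition is said to have gap $\kappa$ if it holds whenever the inclusion survives multiplication of the radius matrix by $\kappa$. The conditions of Erokhin, Kakaev, Kadochnikov and Sotnikov have no finite gap. We give a weaker sufficient condition, verifiable by $n$ linear programs, with gap $2p$, where $p\leqslant n$ is the number of inexact columns of the matrix. For $p=1$ it is also necessary. We then construct a randomized test with gap $\kappa$ whose running time is $e^{4p/(\kappa-1)}$ times a polynomial, so that the gap $O(p/\log p)$ is attained in polynomial time. Under the randomized exponential time hypothesis this order is the best possible for any polynomial-time test. Two numerical examples are given.

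\keywords{Interval systems of linear algebraic equations \and Polynomial-time solvability \and Significance of coefficients \and Plank theorem \and Random walk.}
\end{abstract}

\section{Introduction}

Fitting a linear model to measurements with bounded errors leads to an interval system of linear algebraic equations
\begin{equation}\label{islae}
Ax=b,\quad |A-A_c|\leqslant A_r,\quad |b-b_c|\leqslant b_r .
\end{equation}
Here the \textit{middle} and \textit{radius} matrices $A_c,A_r\in\R^{m\times n}$ and vectors $b_c,b_r\in\R^m$ are given, $A_r\geqslant0$, $A_r\ne0$, $b_r\geqslant0$, and usually $m>n$. Absolute values and inequalities are taken element by element. The \textit{joined set of solutions} $\X$ consists of all $x$ that satisfy \eqref{islae} for some $A$ and $b$.

\begin{theorem}[Oettli--Prager \cite{OP}]
$\X=\{x : |A_cx-b_c|\leqslant A_r|x|+b_r\}$.
\end{theorem}

The set $\X$ is in general non-convex, and it is NP-hard to decide whether it is empty \cite{Fiedler}. The difficulty disappears if
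\begin{equation}\label{incl}
\X\subseteq O_S=\{x: Sx>0\},\qquad S=\operatorname{diag}(s_1,\dots,s_n),\quad s_j=\pm1 .
\end{equation}
In that case $\X$ coincides with the polyhedron
\[
\tilde\X=\{x : (A_c-A_rS)x\leqslant b_c+b_r,\ (-A_c-A_rS)x\leqslant -b_c+b_r\},
\]
and the data determine the sign of every coefficient of the model.

Erokhin, Kakaev, Kadochnikov and Sotnikov \cite{EKKS} (see also \cite{EKS}) found sufficient conditions for \eqref{incl} that are verifiable in polynomial time. Let $\|\cdot\|$ be the Euclidean or spectral norm, $\sigma$ the smallest singular value of $A_c$, $\hat x=A_c^+b_c$ the least squares solution, and $s_j=\operatorname{sign}\hat x_j$. Their main theorem assumes
\begin{equation}\label{old}
\sigma>\|A_r\|,\qquad
\min_j|\hat x_j|>\gamma=\frac{\|A_r\|\left(\|\hat x\|+\|b_c-A_c\hat x\|/\sigma\right)+\|b_r\|}{\sigma-\|A_r\|}
\end{equation}
and three further inequalities. After three assertions on auxiliary one-sided systems, it concludes that $\X=\tilde\X$ and that this set, if non-empty, is a bounded polyhedron inside $O_S$. It is this conclusion that concerns us.

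To measure how far a sufficient condition is from being necessary, put
\[
\X_\kappa=\{x : |A_cx-b_c|\leqslant \kappa A_r|x|+b_r\}\supseteq\X,\qquad \kappa\geqslant1 .
\]
Only $A_r$, which is the source of non-convexity, is enlarged. A \textit{test with gap $\kappa$} is an algorithm that, given the ISLAE and $S$,
\[
\text{rejects if }\X\not\subseteq O_S,\qquad\text{and accepts if }\X_\kappa\subseteq O_S .
\]
A randomized test has to do each with probability at least $2/3$. Let $p$ be the number of non-zero columns of $A_r$. We obtain the following results.
\begin{enumerate}
\item There is a sufficient condition for \eqref{incl}, verifiable by linear programming, that covers \eqref{old} and has gap $2p$ (Theorem~\ref{Tmain}).
\item There is a randomized polynomial-time test with gap $O(p/\log p)$ (Theorem~\ref{Trand}).
\item Under the randomized exponential time hypothesis, no polynomial-time test has gap $o(p/\log p)$ (Theorem~\ref{Tlow}).
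\end{enumerate}
The two upper bounds do not depend on $m$, on $b_r$, or on the rank and conditioning of $A_c$.

The inclusion \eqref{incl} can be decided exactly by running through $2^p$ sign patterns; see \cite{HH} for this and for related hardness results. For $m=n$ a bounded set $\X$ is connected \cite{Jansson}, so a local check suffices, but this fails for $m>n$. The usual polynomial-time approach is to compute a box containing $\X$ \cite{Rohn96,Rohn17,HorH}. Our condition holds whenever the preconditioned inequality behind Rohn's enclosure \cite{Rohn96} proves \eqref{incl}, whatever the preconditioner. Neither that enclosure nor \eqref{old} has a finite gap (Section~\ref{Sex}), and we know of no earlier bound on the gap of a polynomial-time test for \eqref{incl}. Bounds of this type are known for another question, the regularity of a square interval matrix. There Rump \cite{Rump} obtained the factor $(3+2\sqrt2)n$ for the classical spectral radius test, and Zhang \cite{Zhang} reduced it to $n$.

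We borrow several ideas. The use of Ball's plank theorem \cite{Ball} in interval linear algebra comes from \cite{Zhang}. Our linear system is the lift-and-project relaxation \cite{Balas,BCC} for the disjunctions ``$x_j\geqslant0$ or $x_j\leqslant0$''; what we add is the bound on its gap. The randomized test descends from the random walks of Papadimitriou \cite{Papa} and Sch\"oning \cite{Schoening}. Its closest predecessor is the work of Brakensiek and Guruswami \cite{BG}, who trade running time for accuracy in linear programs promised to have a $0$--$1$ solution. There the two possible values of each coordinate are known in advance. Here the moduli $|x_j|$ are unknown and may differ exponentially, and the walk has to adapt to them. This is done in Lemmas~\ref{Lprod} and~\ref{Lwalk}.

\section{Spade-work}

We number the unknowns so that the non-zero columns of $A_r$ are the first $p$. In statements about running time all data are rational, and their size is their binary length. We write $t_+=\max\{t,0\}$, and $\one$ is the vector of ones.

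With a polyhedron $\Omega=\{x: Cx\leqslant f\}$ we associate the convex cone $K(\Omega)$ of all triples $(x,d,\tau)\in\R^n\times\R^n\times\R$ such that
\[
\tau\geqslant0,\quad |x|\leqslant d,\quad |A_cx-\tau b_c|\leqslant A_rd+\tau b_r,\quad Cx\leqslant\tau f .
\]
Let $L(\Omega)$ be the following system in the unknown triples $z=(x,d,1)$ and $z^j=(x^j,d^j,\tau^j)$:
\begin{equation}\label{L}
z+z^j\in K(\Omega),\quad z-z^j\in K(\Omega),\quad x^j_j=d_j,\qquad j=1,\dots,p .
\end{equation}
It is a system of linear inequalities and equations of polynomial size, with $O(pn)$ unknowns. Averaging the two inclusions gives $z\in K(\Omega)$, and in particular $x\in\Omega$.

We need the plank theorem in the case of equal weights, rescaled as follows.

\begin{theorem}[Ball \cite{Ball}]\label{Tball}
Let $\varphi_1,\dots,\varphi_p$ be linear functionals on a finite-dimensional real normed space, let $\mu_1,\dots,\mu_p\in\R$ and $\rho>0$. Then there is a point $\alpha$ of norm at most $\rho$ such that $|\varphi_i(\alpha)-\mu_i|\geqslant\rho\|\varphi_i\|_*/p$ for all $i$, where $\|\cdot\|_*$ is the dual norm.
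\end{theorem}

\begin{lemma}\label{Llp}
If $\X\cap\Omega\ne\varnothing$, then $L(\Omega)$ is consistent. If $L(\Omega)$ is consistent, then $\X_\kappa\cap\Omega\ne\varnothing$ for every $\kappa>2p-1$, and for $p=1$ also for $\kappa=1$.
\end{lemma}
\begin{proof}
Given $x\in\X\cap\Omega$, put $z=(x,|x|,1)$, and take $z^j=z$ if $x_j\geqslant0$ and $z^j=-z$ otherwise. Since $0$ and $2z$ belong to $K(\Omega)$, this solves \eqref{L}.

Conversely, fix a solution of \eqref{L}. For $\alpha\in\R^p$ put
\[
z(\alpha)=(x(\alpha),d(\alpha),\tau(\alpha))=z+\sum_{j=1}^p\alpha_jz^j .
\]
If $\|\alpha\|_1<1$, then $z(\alpha)$ and $z(-\alpha)=2z-z(\alpha)$ are convex combinations of $z$ and the points $z\pm z^j$, so both lie in $K(\Omega)$. Moreover $\tau(\alpha)>0$, because $|\tau^j|\leqslant1$.

On $\R^p$ with the norm $\|\cdot\|_1$, the functional $\varphi_i(\alpha)=x_i(\alpha)-x_i$, $i\leqslant p$, has norm $\max_j|x^j_i|\geqslant d_i$. Apply Theorem~\ref{Tball} with
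\[
\rho=\frac{2p}{\kappa+1}<1,\qquad \mu_i=-\frac{\kappa-1}{\kappa+1}\,x_i .
\]
We obtain $\alpha$ with $\|\alpha\|_1<1$ and $|(\kappa+1)x_i(\alpha)-2x_i|\geqslant2d_i$ for all $i\leqslant p$. Since $2x_i-x_i(\alpha)=x_i(-\alpha)$, it follows that
\[
2d_i\leqslant\kappa|x_i(\alpha)|+|x_i(-\alpha)|
\leqslant\kappa|x_i(\alpha)|+d_i(-\alpha)=\kappa|x_i(\alpha)|+2d_i-d_i(\alpha).
\]
Thus $d_i(\alpha)\leqslant\kappa|x_i(\alpha)|$ for $i\leqslant p$, whence $A_rd(\alpha)\leqslant\kappa A_r|x(\alpha)|$. Therefore $x(\alpha)/\tau(\alpha)\in\X_\kappa\cap\Omega$.

Finally, let $p=1$. The points $z(1)$ and $z(-1)$ lie in $K(\Omega)$ and satisfy $d_1(1)+d_1(-1)=2d_1=x_1(1)-x_1(-1)$. This forces $d_1(\pm1)=|x_1(\pm1)|$. One of the two points has a positive last coordinate, and division by it gives a point of $\X\cap\Omega$.
\qed
\end{proof}

The next two lemmas serve for the comparison with known conditions. The first is a standard perturbation estimate.

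\begin{lemma}\label{Lball}
If $\sigma>\|A_r\|$, then $\|x-\hat x\|\leqslant\gamma$ for all $x\in\X$.
\end{lemma}
\begin{proof}
We have $A_c^+A_c=I$ and $\|A_c^+\|=1/\sigma$. Hence $x-\hat x=A_c^+(A_cx-b_c)$ and
\[
\sigma\|x-\hat x\|\leqslant\|A_r\|\left(\|\hat x\|+\|x-\hat x\|\right)+\|b_r\| .
\]
So $\|x-\hat x\|\leqslant(\|A_r\|\|\hat x\|+\|b_r\|)/(\sigma-\|A_r\|)\leqslant\gamma$.
\qed
\end{proof}

For an arbitrary preconditioner $R\in\R^{n\times m}$ and centre $x^\circ\in\R^n$ put
\begin{gather*}
G=|I-RA_c|+|R|A_r,\quad g=R(b_c-A_cx^\circ),\quad q=|R|(A_r|x^\circ|+b_r),\\
\Y=\{y : |y-x^\circ-g|\leqslant G|y-x^\circ|+q\}.
\end{gather*}
For all $x$ and $\tau$ we have the identity
\begin{equation}\label{ident}
x-\tau(x^\circ+g)=(I-RA_c)(x-\tau x^\circ)+R(A_cx-\tau b_c),
\end{equation}
and the case $\tau=1$ shows that $\X\subseteq\Y$. \textit{Rohn's enclosure} \cite{Rohn96} is the box $|y-x^\circ|\leqslant h$, where $h>0$ satisfies $Gh+|g|+q<h$. If such an $h$ exists, then $(I-G)^{-1}\geqslant0$, and so the box contains $\Y$.

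\begin{lemma}\label{Lrohn}
Let $s_lx_l\leqslant0$ be one of the inequalities defining $\Omega$, and let $s_lx^\circ_l\geqslant0$. If $L(\Omega)$ is consistent, then $\Y$ contains a point $y$ with $s_ly_l\leqslant0$.
\end{lemma}
\begin{proof}
Fix a solution of \eqref{L} and write $(x^{j\pm},d^{j\pm},\tau^{j\pm})=(z\pm z^j)/2\in K(\Omega)$. Define, element by element,
\[
e=\max_{j\leqslant p}\sum_{\pm}|x^{j\pm}-\tau^{j\pm}x^\circ| .
\]
For $i\leqslant p$ we have $d_i=x_i^{i+}-x_i^{i-}\leqslant e_i+|x^\circ_i|$, so $A_rd\leqslant A_r(e+|x^\circ|)$. By \eqref{ident}, for every $j$,
\[
\sum_\pm|x^{j\pm}-\tau^{j\pm}(x^\circ+g)|\leqslant|I-RA_c|e+|R|(A_rd+b_r)\leqslant Ge+q .
\]
The triangle inequality now gives
\begin{equation}\label{two}
e-|g|\leqslant Ge+q,\qquad |x-x^\circ-g|\leqslant Ge+q .
\end{equation}
All the numbers $s_l(x_l^{j\pm}-\tau^{j\pm}x^\circ_l)$ are non-positive, and therefore $e_l=|x_l-x^\circ_l|$.

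Put $\eta_l=x_l-x_l^\circ$. For $i\ne l$ choose $\eta_i$ with $|\eta_i|=\max\{e_i,|g_i|\}$ and $\eta_ig_i\geqslant0$, so that $|\eta_i-g_i|=(e_i-|g_i|)_+$. Then $|\eta|\geqslant e$, and \eqref{two} yields $|\eta-g|\leqslant Ge+q\leqslant G|\eta|+q$. Thus $y=x^\circ+\eta$ lies in $\Y$, and $s_ly_l=s_lx_l\leqslant0$.
\qed
\end{proof}

The last two lemmas prepare the randomized test.

\begin{lemma}\label{Lprod}
Let $\lambda>1$, $0<a_0\leqslant\lambda^2-1$ and $a_i=\lambda^{2i}a_0$. Then for all $i\geqslant0$
\[
F_i=(1+a_i)\prod_{k<i}(1+a_k)(1-a_k)_+\leqslant\lambda^2 .
\]
\end{lemma}
\begin{proof}
Since $(1+a_k)(1-a_k)_+\leqslant1$, we have $F_i\leqslant1+a_i$. This suffices if $a_i\leqslant\lambda^2-1$. Otherwise $i\geqslant1$ and
\[
(1-a_{i-1})(1+a_i)=1+a_{i-1}(\lambda^2-1-a_i)\leqslant1 .
\]
Hence $F_i=F_{i-1}(1-a_{i-1})_+(1+a_i)\leqslant F_{i-1}$, and induction applies.
\qed
\end{proof}

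\begin{lemma}\label{Lwalk}
Let $\kappa\geqslant2$ be an integer and $\lambda=(\kappa+1)/(\kappa-1)$. There is a randomized procedure, polynomial in $\kappa$ and in the size of the ISLAE and $\Omega$, that either returns a point of $\X_\kappa\cap\Omega$ or gives up. If $\X\cap\Omega\ne\varnothing$, it returns a point with probability at least $\lambda^{-2p}$.
\end{lemma}
\begin{proof}
\textit{The linear systems.} For $\varepsilon\in\{\pm1\}^p$ consider the system in $x,d\in\R^n$
\begin{equation}\label{P}
Cx\leqslant f,\qquad |A_cx-b_c|\leqslant A_rd+b_r,\qquad d_j\leqslant\kappa\varepsilon_jx_j\quad(j\leqslant p).
\end{equation}
For each of its solutions $x\in\X_\kappa\cap\Omega$. If there is none, then by Farkas' lemma some non-negative combination of the linear inequalities \eqref{P} reads $0\leqslant-1$. Fix a deterministic polynomial-time algorithm that finds a solution or such a combination \cite{Schrijver}. In the second case let $w=w(\varepsilon)\geqslant0$ be the multipliers of the last $p$ inequalities. For $x\in\X\cap\Omega$ the pair $(x,|x|)$ satisfies all the other inequalities, so
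\begin{equation}\label{cut}
\sum_{j\leqslant p}w_j\left(|x_j|-\kappa\varepsilon_jx_j\right)\geqslant1\qquad\text{for all }x\in\X\cap\Omega .
\end{equation}

The part of $\X\cap\Omega$ in each closed orthant is a rational polyhedron with a description of polynomial size. By the standard size bounds \cite{Schrijver}, we can therefore compute an integer $B\geqslant1$ of polynomial length with two properties: all $w_j(\varepsilon)$ are at most $B$, and $\X\cap\Omega$, if non-empty, contains a point $x^*$ whose non-zero coordinates have moduli in $[1/B,B]$. Put
\[
M=2p(\kappa+1)B,\qquad H=\kappa\lceil\log_2(\kappa M^2)\rceil,\qquad T=p(H+2).
\]

\textit{The procedure.} Start with $\varepsilon=\one$ and counters $N_1=\dots=N_p=0$, and perform at most $T$ rounds. In each round solve \eqref{P}. If it is consistent, return $x$. If $w=0$, give up. Otherwise draw an index $j$ with probability
\[
\pi_j=\frac{w_j\lambda^{-N_j}}{\sum_i w_i\lambda^{-N_i}}
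\]
and \textit{flip} it, that is, change the sign of $\varepsilon_j$ and increase $N_j$ by one. After $T$ flips, give up. All the numbers involved have polynomial length.

\textit{A product that does not decrease on average.} Suppose that $\X\cap\Omega\ne\varnothing$. By \eqref{cut}, the case $w=0$ does not occur. For $j\leqslant p$ put $\xi_j=x_j^*$ if $x_j^*\ne0$, and $\xi_j=1/M$ otherwise. Then $1/M\leqslant|\xi_j|\leqslant M$. Replacing $x^*$ by $\xi$ changes the sum in \eqref{cut} by at most $pB(\kappa+1)/M=1/2$, so the sum stays positive. Call $j$ \textit{correct} if $\varepsilon_j\xi_j>0$, and \textit{wrong} otherwise. Whenever \eqref{P} is inconsistent, we thus have
\[
(\kappa+1)\sum_{j\text{ wrong}}w_j|\xi_j|>(\kappa-1)\sum_{j\text{ correct}}w_j|\xi_j| .
\]
Put $u_j=\lambda^{N_j}|\xi_j|/(\kappa M)$. The numbers $\pi_ju_j$ are proportional to $w_j|\xi_j|$, and hence
\begin{equation}\label{drift}
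\lambda\sum_{j\text{ wrong}}\pi_ju_j>\sum_{j\text{ correct}}\pi_ju_j .
\end{equation}
Assign to a flip of $j$ the factor $1+\lambda u_j$ if $j$ is wrong, and the factor $(1-u_j)_+$ if $j$ is correct. Both the status of $j$ and the value $u_j$ are taken just before the flip. Rounds after the return of a point get the factor $1$. The factors are non-negative, and by \eqref{drift} each has conditional expectation at least $1$ given the preceding rounds. So the product $\Psi$ of all $T$ factors satisfies
\begin{equation}\label{mean}
\mathbb{E}\Psi\geqslant1 .
\end{equation}

\textit{Upper bounds for the product.} We have $1-\lambda^{-2}=4\kappa/(\kappa+1)^2\geqslant1/\kappa$. Also $\lambda^\kappa\geqslant2$, and so $\lambda^H\geqslant\kappa M^2$. Therefore
\begin{equation}\label{range}
u_j\leqslant\lambda^2/\kappa\leqslant\lambda^2-1\ \text{ if }N_j\leqslant2,\qquad u_j\geqslant1\ \text{ if }N_j\geqslant H .
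\end{equation}
Consider the flips of one index $j$. They make it correct and wrong alternately, and each multiplies $u_j$ by $\lambda$. If none of them makes $j$ correct, their factors have product at most $1$. Otherwise let $a_0$ be the value of $u_j$ just after the first flip that makes $j$ correct. At that moment $N_j\leqslant2$, so $a_0\leqslant\lambda^2-1$. From this flip on, the factors of $j$ are
\[
1+a_0,\quad(1-a_0)_+,\quad1+a_1,\quad(1-a_1)_+,\quad\dots,\qquad a_i=\lambda^{2i}a_0,
\]
and the preceding flip, if there is one, has factor at most $1$. By Lemma~\ref{Lprod}, the product of the factors of $j$ is at most $\lambda^2$. Hence $\Psi\leqslant\lambda^{2p}$ always.

If the procedure gives up, some index has been flipped at least $H+2$ times. One of its last two flips started from the correct status with $N_j\geqslant H$. By \eqref{range} the factor of that flip is zero, so $\Psi=0$. Together with \eqref{mean} this gives
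\[
1\leqslant\mathbb{E}\Psi\leqslant\lambda^{2p}\,\mathbb{P}(\text{a point is returned}),
\]
as required.
\qed
\end{proof}

\section{Main result}

\begin{theorem}\label{Tmain}
Let $\Omega$ be any polyhedron containing $\X$, for instance $\R^n$, and let $\Omega_l$ be obtained from it by adding the inequality $s_lx_l\leqslant0$. Consider the condition
\begin{equation}\label{new}
\text{each of the linear systems }L(\Omega_1),\dots,L(\Omega_n)\text{ is inconsistent},
\end{equation}
which is verifiable in polynomial time. Then the following hold.
\begin{enumerate}
\item If \eqref{new} holds, then $\X=\tilde\X$, and there is $\delta>0$ such that $Sx\geqslant\delta\one$ for all $x\in\X$. In this case a non-empty $\X$ is bounded if and only if the linear system $|A_ch|\leqslant A_rSh$ has only the zero solution. In particular, it is bounded if $\sigma>\|A_r\|$.
\item If $\X_\kappa\subseteq O_S$ for some $\kappa>2p-1$, then \eqref{new} holds. Thus \eqref{new} has gap $2p$. For $p=1$ it is equivalent to $\X\subseteq O_S$.
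\item Suppose that the two inequalities \eqref{old} hold, $s_j=\operatorname{sign}\hat x_j$, and $\gamma\leqslant\gamma'<\min_j|\hat x_j|$. Then the cube $\Omega=\{x:|x-\hat x|\leqslant\gamma'\one\}$ contains $\X$ and satisfies \eqref{new}.
\item If $\Y\subseteq O_S$ for some $R$ and some $x^\circ$ with $Sx^\circ\geqslant0$, then \eqref{new} holds. In particular, it holds if any one of Rohn's enclosures lies in $O_S$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item By Lemma~\ref{Llp}, $\X\cap\Omega_l=\varnothing$ for all $l$. Since $\X\subseteq\Omega$, this means that $\X\subseteq O_S$. So $|x|=Sx$ on $\X$, and $\X\subseteq\tilde\X$. The reverse inclusion follows from $A_rSx\leqslant A_r|x|$. If the polyhedron $\tilde\X$ is non-empty, each linear function $s_jx_j$ is positive on it and so attains a positive minimum. This gives $\delta$. The system $|A_ch|\leqslant A_rSh$ describes the recession cone of $\tilde\X$, and its solutions satisfy $\sigma\|h\|\leqslant\|A_r\|\|h\|$.
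\item If some $L(\Omega_l)$ were consistent, Lemma~\ref{Llp} would give a point of $\X_\kappa$ with $s_lx_l\leqslant0$. For $p=1$ the same applies with $\kappa=1$.
\item The cube contains $\X$ by Lemma~\ref{Lball}. Every $\Omega_l$ is empty, so every $L(\Omega_l)$ is inconsistent.
\item The first assertion is Lemma~\ref{Lrohn}. Rohn's enclosure contains both $\Y$ and $x^\circ$, which gives the second.\qed
\end{enumerate}
\end{proof}

Assertions 1 and 3 recover the conclusion of \cite{EKKS} on $\X$ from two of its five hypotheses. Assertion 3 is the only one that uses a preliminary enclosure $\Omega\ne\R^n$. The matrix $S$ need not be known in advance: the system $L(\Omega_l)$ involves only $s_l$, so it is enough to try both signs for each $l$.

Randomization reduces the gap by an unbounded factor.

\begin{theorem}\label{Trand}
For all integers $\kappa\geqslant2$ and $r\geqslant2$ there is a randomized test with the following properties.
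\begin{enumerate}
\item It rejects only after finding a point of $\X_\kappa\setminus O_S$. In particular, it always accepts if $\X_\kappa\subseteq O_S$.
\item If $\X\not\subseteq O_S$, it accepts with probability at most $2^{-r}$.
\item Its running time is $e^{4p/(\kappa-1)}$ times a polynomial in $\kappa$, $r$ and the size of the ISLAE. In particular, for every fixed $c>0$ the gap
\[
\kappa=1+\left\lceil\frac{c\,p}{\ln(p+1)}\right\rceil
\]
is attained in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $l=1,\dots,n$ run the procedure of Lemma~\ref{Lwalk} for the half-space $\Omega=\{x:s_lx_l\leqslant0\}$ independently $r\lceil\lambda^{2p}\rceil$ times. Reject if a point is returned, and accept otherwise.
\begin{enumerate}
\item A returned point lies in $\X_\kappa$ and satisfies $s_lx_l\leqslant0$.
\item One of the half-spaces meets $\X$. All the runs for it give up with probability at most $(1-\lambda^{-2p})^{r\lambda^{2p}}\leqslant e^{-r}$. If only fair random bits are available, the indices are drawn by rejection sampling. Cutting each draw off after polynomially many trials adds less than $2^{-r}-e^{-r}$ to this probability.
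\item We have $\lambda^{2p}=(1+2/(\kappa-1))^{2p}\leqslant e^{4p/(\kappa-1)}$. For the stated $\kappa$ this is at most $(p+1)^{4/c}$.\qed
\end{enumerate}
\end{proof}

\section{Estimation of the gap of an arbitrary polynomial-time test}

We use the exponential time hypothesis \cite{IP} in its randomized form. It asserts that, for some $c_0>0$, no algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas in $N$ variables in time $O(2^{c_0N})$. The passage from clauses to linear inequalities below is standard; compare \cite{BG}.

\begin{theorem}\label{Tlow}
The following hold even for the class of overdetermined ISLAE with $\sigma>\|A_r\|$ whose set $\X$ is bounded and contains a known point of $O_S$.
\begin{enumerate}
\item Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time test has gap $p^{1-\theta}$, for any fixed $\theta\in(0,1)$.
\item Under the randomized exponential time hypothesis, no polynomial-time test, deterministic or randomized, has gap $\kappa(p)=o(p/\log p)$.
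\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Phi$ be a 3-CNF formula in $N$ variables without repeated clauses, and let $t\geqslant1$ be an integer. The unknowns are $y_i$ and $v_{ik}$, where $0\leqslant i\leqslant N$ and $-t\leqslant k\leqslant t$, so that $n=(N+1)(2t+2)$. Represent the $i$th Boolean variable by $y_i$ and its negation by $-y_i$. Put $S=I$ and $\nu=1/(4n)$, and consider the ISLAE
\begin{align*}
y_i&=[-1,1] &&(0\leqslant i\leqslant N),\\
v_{ik}-y_i&=-k/(2t) &&(\text{all }i,k),\\
y_i-y_0&=[0,2] &&(1\leqslant i\leqslant N),\\
y_0+\ell_1+\ell_2+\ell_3&=[-2,4] &&(\text{each clause }\ell_1\vee\ell_2\vee\ell_3),\\
[-2\nu,2\nu]\,v_{ik}&=\nu &&(\text{all }i,k).
\end{align*}
Its size is polynomial in $N$ and $t$, we have $m>n$, and
\[
t\leqslant p=(N+1)(2t+1)\leqslant6Nt .
\]
The first two groups of rows of $A_c$ form a square matrix whose inverse has entries $0$ and $1$. Hence $\sigma\geqslant1/n>2\nu=\|A_r\|$. These rows also show that $\X$ is bounded. In the description of $\X_\kappa$ only the last group depends on $\kappa$, and it reads $|v_{ik}|\geqslant1/(2\kappa)$.

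If all $y_i=\pm1$, then all $|v_{ik}|\geqslant1/2$. So $y=\one$ defines a point of $\X\cap O_S$. If $\Phi$ is satisfiable, take $y_0=-1$, and $y_i=1$ or $-1$ according as the $i$th variable is true or false in a satisfying assignment. This defines another point of $\X$, and thus $\X\not\subseteq O_S$.

Now let $\Phi$ be unsatisfiable, and take any point of $\X_t$. Then $|y_i-k/(2t)|\geqslant1/(2t)$ for all $k$. Every point of $[-1/2,1/2]$ is within $1/(4t)$ of some $k/(2t)$, so $|y_i|>1/2$ for all $i$. The assignment given by the signs of $y_1,\dots,y_N$ violates some clause. For this clause $\ell_1+\ell_2+\ell_3<-3/2$, whence $y_0>-1/2$ and therefore $y_0>1/2$. It follows that $y_i\geqslant y_0>1/2$ and $v_{ik}>0$ for all $i,k$. Thus $\X_t\subseteq O_S$.

Consequently, a test whose gap on this ISLAE is at most $t$ decides whether $\Phi$ is satisfiable.
\begin{enumerate}
\item Take $t=(6N)^{\lceil1/\theta\rceil}$. Then $p\leqslant t^{1+\theta}$ and $p^{1-\theta}\leqslant t$, while the size of the ISLAE is polynomial in $N$.
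\item Fix a rational $a>0$ and take $t=2^{\lceil aN\rceil}$. Then $p/\log_2p\leqslant6t/a$, so $\kappa(p)\leqslant t$ for all large $N$. The test decides satisfiability in time $O((Nt)^D)$, where $D$ does not depend on $a$. For $a<c_0/D$ this contradicts the hypothesis.\qed
\end{enumerate}
\end{proof}

\section{Numerical examples}\label{Sex}

We first show that the earlier conditions have no finite gap. For any $n$ let
\[
A_c=\begin{pmatrix}I\\0\end{pmatrix},\quad
A_r=\begin{pmatrix}0\\I/2\end{pmatrix},\quad
b_c=\begin{pmatrix}\one\\\one/2\end{pmatrix},\quad
b_r=\begin{pmatrix}\one\\0\end{pmatrix}.
\]
Here $p=n$, and $\X_\kappa=[1/\kappa,2]^n$ lies in the positive orthant for every $\kappa$. So \eqref{new} holds with $\Omega=\R^n$ and $S=I$. On the other hand, $\hat x=\one$ and $\gamma\geqslant\|b_r\|/\sigma=\sqrt n$, so \eqref{old} fails.

Suppose that one of Rohn's enclosures lay in the positive orthant. It contains the point $2\cdot\one$, so its centre would satisfy $x^\circ>\one$. Then $|b_c|\leqslant A_r|x^\circ|+b_r$, and \eqref{ident} with $x=0$, $\tau=1$ gives $0\in\Y$. The enclosure would contain $0$, a contradiction.

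The second example is the kinetic problem treated in \cite{EKKS}. Its nine equations are
\[
x_1+[t_i-\varepsilon_t,\,t_i+\varepsilon_t]\,x_2=[\ln(c_i-0.0005),\,\ln(c_i+0.0005)],
\]
except that the first time $t_1=0$ is exact. The times increase to $t_9=14.75$, and $c_1=0.1000$, $c_9=0.0134$. In \cite{EKKS} the time error is $\varepsilon_t=0.005$; we let it vary. The point $(-2.305,-0.1385)$ belongs to $\X$ for every $\varepsilon_t$, and $S=-I$.

We have $\|A_r\|=\sqrt8\,\varepsilon_t$ and, as computed in \cite{EKKS}, $\sigma\approx2.030$ and $\hat x\approx(-2.309,-0.1374)$. The inequalities \eqref{old} imply $\|A_r\|<\sigma|\hat x_2|/(\|\hat x\|+|\hat x_2|)$, and so they require $\varepsilon_t<0.041$.

Since $p=1$, condition \eqref{new} holds exactly when $\X\subseteq O_S$, and this range can be found by hand. The first equation gives $\ln0.0995\leqslant x_1<0$. The last one then gives $tx_2<0$ for some $t\geqslant14.75-\varepsilon_t$, so $x_2<0$ if $\varepsilon_t\leqslant14.75$. If $\varepsilon_t>14.75$, all eight time intervals contain a neighbourhood of zero, and $(\ln0.1,x_2)\in\X$ for large positive $x_2$. Hence \eqref{new} holds if and only if $\varepsilon_t\leqslant14.75$.

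\section{Conclusion}

Membership of the joined set of solutions in one orthant can be certified by linear programming whenever it survives multiplication of the radius matrix by $2p$. A randomized polynomial-time test needs only a factor of order $p/\log p$, and under the randomized exponential time hypothesis no smaller order is possible.

Two questions remain open. An acceptance in Theorem~\ref{Trand} is wrong with exponentially small probability, but unlike \eqref{new} it is not a certificate. We do not know whether a deterministic polynomial-time test can attain the gap $O(p/\log p)$. Also, Theorems~\ref{Tmain} and~\ref{Trand} remain valid if $b_r$ is multiplied by $\kappa$ together with $A_r$, since this only enlarges $\X_\kappa$. The proof of Theorem~\ref{Tlow} keeps $b_r$ fixed, so it does not settle the optimal gap in that weaker sense.

\end{document}
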